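# THE OPTIMAL DIMENSION-FREE RATE FOR COMPUTING STATIONARY POINTS FROM RESTRICTED SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary point is to be computed for an unknown convex cost and a known function made of $n$ copies of a $C^1$ function with positive definite derivatives. The cost is accessible only through subproblems whose derivatives lie in a prescribed class, for example the separable subproblems of the PIES algorithm. The class is assumed closed under positive scaling, parallel sums, and addition of positive multiples of the identity. We determine exactly the best local convergence rate that holds uniformly in $n$ and in the cost. It is $\delta/\sqrt{4+\delta^2}$, where $\delta$ is a normalized distance from the derivative to the class. A corrected Newton step with one fixed matrix approaches this rate, and for large $n$ no adaptive or randomized choice of nonlinear subproblems improves on it. For affine functions the result is global.

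## 1. Introduction

Let $c$ be a closed proper convex function on a Euclidean space and let $g$ be a map of the space to itself, possibly multivalued. We call $q$ a stationary point of $(c,g)$, with multiplier $p$, if
$$p\in\partial c(q),\qquad -p\in g(q).$$
The problem $(X,e,F)$ of Eaves [6] is the case $g=F$, $c(v)=\min\{eu:(u,v)\in X\}$, with $X$ a polyhedron. In the PIES energy model $c$ is the cost of supply and $-F$ is inverse demand.

Eaves replaces $F$ at each step by its linearization and obtains quadratic convergence. The PIES algorithm replaces $F$ by a separable map, which gives an easier subproblem. Eaves suggests that his derivative might be replaced by an approximation, and that the PIES algorithm might be understood in this way. We ask how much such a restriction must cost: *if only subproblems of a given kind can be solved, what is the best rate that any algorithm can have?*

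A matrix $A$ is positive definite (p.d.) if $H_A=(A+A^T)/2$ is. By a *class* we mean a nonempty set $\mathcal C$ of p.d. $d\times d$ matrices such that
$$sA,\qquad (A^{-1}+B^{-1})^{-1},\qquad A+sI \tag{1}$$
are in $\mathcal C$ whenever $A,B\in\mathcal C$ and $s>0$. The middle operation is the aggregation of two demands. The closure $\mathcal N$ of $\{A^{-1}:A\in\mathcal C\}$ is then a convex cone. The diagonal, block diagonal, triangular, and symmetric p.d. matrices are classes; more are given in Section 3. For p.d. $M$ and $A$ put
$$\delta(M,A)=\|H_M^{-1/2}(A-M)H_A^{-1/2}\|,\qquad \rho(M,A)=\frac{\delta(M,A)}{\sqrt{4+\delta(M,A)^2}},$$
where the norm is the spectral norm, and let $\rho(M,\mathcal C)=\inf_{A\in\mathcal C}\rho(M,A)$.

We consider $n$ regions with $d$ commodities each. A point is a $d\times n$ matrix $v$ with columns $v^1,\dots,v^n$. Write $\langle x,y\rangle=\operatorname{tr}x^Ty$, $|x|^2=\langle x,x\rangle$, and $|x|_A^2=\langle x,Ax\rangle$. Let $f:R^d\to R^d$ be $C^1$ with p.d. derivatives, fix $\bar v\in R^d$, and set
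$$F(v)=(f(v^1),\dots,f(v^n)),\qquad v_0=(\bar v,\dots,\bar v),\qquad M=f'(\bar v).$$
The cost $c$ may couple the regions in any way. We seek the stationary point $v_*$ of $(c,F)$, given that $|v_*-v_0|_M\le\varepsilon$.

If $g$ is maximal monotone, then $R_s=(g+sI)^{-1}$ is everywhere defined and $(1/s)$-Lipschitz for $s>0$. We say that $g$ is *of class* $\mathcal C$ if, for every $s>0$, the $n$ diagonal $d\times d$ blocks of the derivative of $R_s$ lie in $\mathcal N$ almost everywhere. This includes the $C^1$ maps that act region by region with derivatives in $\mathcal C$. For the diagonal class it includes the subdifferentials of all separable convex functions, such as the piecewise linear objectives of PIES.

A *method* knows everything except $c$ and may compute without limit. In each round it submits at most $P$ maps $g$ of class $\mathcal C$. For each it receives a stationary point $q$ of $(c,g)$, if there is one, with the value $c(q)$ and the multipliers. After $k$ rounds it outputs a point $v_k$. Its choices may depend measurably on the answers of earlier rounds and on a random seed.

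Let $E_k(n,\varepsilon)$ be the infimum over methods of the worst case over $c$ of the expected value of $|v_k-v_*|_M/\varepsilon$. We show that for every $k\ge1$ and every fixed $P\ge1$
$$\lim_{\varepsilon\to0}\ \sup_n\ E_k(n,\varepsilon)=\rho(M,\mathcal C)^k. \tag{2}$$
For affine $f$ the limit is unnecessary. The lower bound needs $n$ large, and the end of Section 7 shows that some such restriction is unavoidable.

Three consequences of (2), all concerning rates uniform in $n$ and $c$, are the following.

* The rate is zero, as for Eaves's algorithm, only if $M$ lies in the closure of $\mathcal C$.
* For separable subproblems the best rate is $\sigma/(1+\sqrt{1-\sigma^2})$, where $\sigma$ is the infimum of $\|I-D^{-1/2}MD^{-1/2}\|$ over positive diagonal $D$.
* If $M$ has angle $\theta$, in the sense of Section 3, and the subproblems may have any angle up to $\varphi<\theta$, the best rate is $\sin\frac{\theta-\varphi}2\big/\cos\frac{\theta+\varphi}2$.

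Sufficient conditions for the convergence of PIES and related schemes were given by Ahn and Hogan [1], Pang and Chan [16], and Dafermos [4]. For affine $f$, PIES contracts with factor $\|I-D^{-1/2}MD^{-1/2}\|$, where $D$ is the diagonal of $M$, provided this number is below one. Conditions for superlinear convergence of quasi-Newton schemes on a single problem are found in Dontchev [5]. These works analyze given iterations and do not bound all methods.

The step we use for the upper bound is not new. It is a projection and contraction step of the kind in He [9] and Solodov and Tseng [19]; versions with nonsymmetric kernels are in Latafat and Patrinos [12] and Giselsson [7]. The quantity $\rho(M,A)$ is a matrix form of the pseudohyperbolic distance, which appears as power mismatch in circuit theory; see Helton [10].

Our contribution is the matching lower bound. Lower bounds for related problems are due to Nemirovski and Yudin [14], Woodworth and Srebro [20], Ouyang and Xu [15], Zhang, Hong, and Zhang [21], and Azizian et al. [2]. Park and Ryu [17] obtain exact constants for fixed-point iterations. In those works the oracle evaluates a map, or a proximal map in a fixed metric. Grimmer and Liu [8] treat linear minimization over the feasible set. Here the method chooses an entire nonlinear, possibly nonsymmetric, map at every call.

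The proof borrows three ideas. Chains of random directions protected by thresholds come from [20]. That a Lipschitz map responds to a Gaussian direction through an average of its derivative underlies the analysis of message passing; see Celentano, Montanari, and Wu [3]. That a matrix inequality becomes necessary as well as sufficient when dual matrices can be realized by many copies is familiar in robust control; see Megretski and Treil [13].

## 2. A Corrected Newton Step

Fix a p.d. matrix $A$, write $H=H_M$, and let
$$\beta=\|H^{-1/2}(M^T+A)H_A^{-1/2}\|.$$

**Lemma 1:** $\beta^2=4+\delta(M,A)^2$, and hence $\rho(M,A)^2=1-4/\beta^2$.

**Proof:** Since $M^T+A=2H+(A-M)$,
$$(M^T+A)^TH^{-1}(M^T+A)=4H_A+(A-M)^TH^{-1}(A-M).$$
Multiply on both sides by $H_A^{-1/2}$ and take the largest eigenvalue. ⊠

Given $v$, let $q$ be the stationary point of $(c,g)$ for $g(x)=F(v)+A(x-v)$. It exists and is unique because $\partial c+g$ is maximal monotone and strongly monotone. Here and below we use Rockafellar's theorem [18] that a sum of two maximal monotone maps is maximal if one of them is everywhere defined. Put
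$$y=H^{-1}(M^T+A)(q-v),\qquad G_A(v)=v+\frac2{\beta^2}\,y .$$
If $A=M$, then $G_A(v)=q$. Thus $G_M(v_0)$ is Eaves's step from $v_0$.

**Lemma 2:** If $f$ is affine, then $|G_A(v)-v_*|_M\le\rho(M,A)\,|v-v_*|_M$ for every $v$.

**Proof:** Let $x=v_*-v$ and $h=q-v$. Monotonicity of $\partial c$ at $q$ and $v_*$ gives $\langle Mx-Ah,\,h-x\rangle\ge0$. Also $|y|_M\le\beta|h|_A$. Therefore
$$\langle x,Hy\rangle\ \ge\ |x|_M^2+|h|_A^2\ \ge\ |x|_M^2+|y|_M^2/\beta^2 . \tag{3}$$
Expanding the square gives $|x-2y/\beta^2|_M^2\le(1-4/\beta^2)|x|_M^2$. ⊠

Let $\omega(\varepsilon)$ be the maximum of $\|H^{-1/2}(f'(u)-M)H^{-1/2}\|$ over $|u-\bar v|_M\le2\varepsilon$. It does not depend on $n$, and it tends to zero with $\varepsilon$.

**Lemma 3:** If $|v_0-v_*|_M\le\varepsilon$ and $\rho(M,A)+2\omega(\varepsilon)\le1$, then
$$|G_A^k(v_0)-v_*|_M\le(\rho(M,A)+2\omega(\varepsilon))^k\,|v_0-v_*|_M .$$

**Proof:** Suppose $|v-v_*|_M\le\varepsilon$. All columns of $v$ and $v_*$ are within $2\varepsilon$ of $\bar v$. So the remainder $\xi=F(v_*)-F(v)-M(v_*-v)$ satisfies $|H^{-1/2}\xi|\le\omega(\varepsilon)|v-v_*|_M$.

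Let $v'$ be the stationary point for $c$ and the affine map $F(v)+M(\cdot-v)$. Monotonicity gives $|v'-v_*|_M^2\le\langle\xi,v'-v_*\rangle$, so $|v'-v_*|_M\le\omega(\varepsilon)|v-v_*|_M$. The proof of Lemma 2 gives $|G_A(v)-v'|_M\le\rho(M,A)|v-v'|_M$. Use the triangle inequality and induction. ⊠

## 3. Classes and Duality

We first list some classes and the subproblems they admit. By (1), a $C^1$ map acting region by region with derivatives in $\mathcal C$ is of class $\mathcal C$. In particular $G_A$ costs one permitted subproblem when $A\in\mathcal C$.

(i) The p.d. members of a matrix algebra containing $I$ form a class. For the diagonal algebra, let $g$ be the subdifferential of a separable closed proper convex function. Then $R_s$ acts on each coordinate by a nondecreasing function, so $g$ is of this class.

(ii) The *angle* of a p.d. matrix $A$ is the maximum of $|\arg x^*Ax|$ over nonzero complex $x$. It is zero exactly when $A$ is symmetric. For $0\le\varphi<\pi/2$, the property of having angle at most $\varphi$ passes to positive multiples, sums, inverses, and principal submatrices. These matrices therefore form a class $\mathcal C_\varphi$. It admits every $C^1$ map on $R^{d\times n}$ whose derivatives are p.d. with angle at most $\varphi$, however the map couples the regions. It also admits every convex subdifferential, since $R_s$ is then the gradient of a convex function.

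(iii) The p.d. matrices $A$ for which $N=A^{-1}$ has nonpositive off-diagonal entries form a class; they describe gross substitutes. For the last condition in (1), note that $(A+sI)^{-1}=(I-(I+sN)^{-1})/s$ and that the M-matrix $I+sN$ has a nonnegative inverse.

The next lemma gives a single certificate against all members of a class.

**Lemma 4:** Let $0<r<\rho(M,\mathcal C)$. There are $d\times2d$ matrices $a,b$ and a number $\mu>0$ such that, with $z=(M+\mu I)^{-1}(a-b)$,
$$\langle b,Na\rangle\le0\quad\text{for all }N\in\mathcal N, \tag{4}$$
$$\langle b,z\rangle>r^2\langle a,z\rangle>0 . \tag{5}$$

**Proof:** Choose $t$ with $r<t<\rho(M,\mathcal C)$ and put $\kappa=\sqrt{1-t^2}$. For $N^{-1}\in\mathcal C$ consider the quadratic form on $R^d\times R^d$
$$Q_N(a,b)=(t^2a-b)^TM^{-1}(a-b)+b^TNa .$$
Let $A=\kappa^2N^{-1}\in\mathcal C$. The substitution $a=Ay/\kappa$, $b=a-Mx$ turns $Q_N$ into
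$$x^TMx+y^TAy-\kappa\,x^T(M^T+A)y .$$
If this were never negative, then $\kappa\beta\le2$, and Lemma 1 would give $\rho(M,A)\le t$, which is false. Thus the convex set of forms $Q_N$ misses the open convex cone of positive definite forms.

By separation there is a nonzero positive semidefinite $2d\times2d$ matrix whose inner product with every $Q_N$ is nonpositive. Factor it as $\binom ab\binom ab^T$, where $a$ and $b$ are now $d\times2d$ matrices. With $z_0=M^{-1}(a-b)$ we have
$$\langle t^2a-b,z_0\rangle+\langle b,Na\rangle\le0\qquad(N^{-1}\in\mathcal C).$$
Replace $N$ by $sN$. Letting $s\to\infty$ gives (4), and letting $s\to0$ gives $\langle b,z_0\rangle\ge t^2\langle a,z_0\rangle$.

If $z_0=0$, then $a=b\ne0$, contrary to (4) for p.d. $N$. So $\langle a-b,z_0\rangle=|z_0|_M^2>0$. Hence $\langle a,z_0\rangle>\langle b,z_0\rangle\ge t^2\langle a,z_0\rangle$, and $\langle a,z_0\rangle$ is positive because $t<1$. Thus (5) holds for $z_0$, and by continuity it holds for $z$ when $\mu$ is small. ⊠

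## 4. Response to a Random Direction

Let $a,b$ satisfy (4). Let $U$ be a random $2d\times n$ matrix in which $\nu$ specified columns have independent normal entries of mean $0$ and variance $1/\nu$, and the other columns are zero. We show that a map of class $\mathcal C$, pushed in the direction $aU$, cannot move appreciably in the direction $bU$.

We use the Gaussian Poincaré inequality [11]: for a locally Lipschitz function $Y$ of the random entries, $\operatorname{Var}Y\le\nu^{-1}E|\nabla Y|^2$.

**Lemma 5:** Given positive numbers $\mu,\Lambda,B,\eta$ and an integer $J$, there is a constant $C$, independent of $n$ and $\nu$, with the following property. Let $g$ be a fixed map of class $\mathcal C$ and let $y_1,\dots,y_J$ be fixed points of norm at most $B$. With probability at least $1-C/\nu$, either $|U|^2>4d$, or every point
$$q=R_s\Big(\lambda_0\,aU+\sum_{i=1}^J\lambda_iy_i\Big),\qquad \mu\le s\le\mu+\Lambda,\quad 0\le\lambda_i\le\Lambda, \tag{6}$$
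with $|q|\le B$ satisfies $\langle bU,q\rangle\le\eta$.

**Proof:** The letter $C$ denotes constants depending only on $a$, $b$, and the given numbers. Since $R_{s'}(w')=R_s(w'+(s-s')R_{s'}(w'))$, we have for $s,s'\ge\mu$
$$|R_s(w)-R_{s'}(w')|\le\mu^{-1}\big(|w-w'|+|s-s'|\,|R_{s'}(w')|\big). \tag{7}$$
We may assume that for some $U$ with $|U|^2\le4d$ some point (6) has norm at most $B$, since otherwise there is nothing to prove. Then (7) gives $|R_s(w)|\le C(1+|w|)$ for all $w$ and all $s\in[\mu,\mu+\Lambda]$.

Fix the parameters $\pi=(s,\lambda_0,\dots,\lambda_J)$ and put $Y_\pi(U)=\langle bU,q\rangle$. Its gradient is bounded by $C(1+|U|)$, and $E|U|^2=2d$. So $\operatorname{Var}Y_\pi\le C/\nu$.

We claim that $EY_\pi\le0$. Replace $R_s$ by its convolution with a smooth probability density of small support. The result is smooth and Lipschitz. The diagonal blocks $N_1,\dots,N_n$ of its derivative lie in $\mathcal N$ at every point, since $\mathcal N$ is closed and convex. If $u_t$ is a random column of $U$, Gaussian integration by parts in $u_t$ and (4) give
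$$E\big[(bu_t)^Tq^t\big]=\frac{\lambda_0}{\nu}\,E\langle b,N_ta\rangle\le0 .$$
Sum over $t$. The convolutions converge uniformly to $R_s$ as the support shrinks, which proves the claim.

By Chebyshev's inequality, $Y_\pi>\eta/2$ has probability at most $C/\nu$. When $|U|^2\le4d$, (7) shows that $Y_\pi$ is $C$-Lipschitz in $\pi$. It therefore suffices to have $Y_\pi\le\eta/2$ on a finite grid of parameters, whose size does not depend on $g$, $n$, or $\nu$. Add the probabilities over the grid. ⊠

## 5. The Costs $c_j$

We construct a random cost of which each round reveals only one more piece. By a translation, and by moving the constant $F(v_0)$ into the cost as a linear term, we may assume $\bar v=0$ and $f(0)=0$. These changes preserve the maps of class $\mathcal C$.

Fix $k$, $P$, an integer $K>k$, and $r,a,b,\mu,z$ as in Lemma 4. All limits in this section are taken as $n\to\infty$. Choose $K$ disjoint groups of $\nu=\lfloor n/K\rfloor$ regions. Let $U_1,\dots,U_K$ be independent matrices as in Section 4, with $U_j$ supported on the $j$th group. Put
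$$a_j=r^{j-1}aU_j,\qquad b_j=r^{j-1}bU_j,\qquad \hat v=\sum_{j=1}^Kr^{j-1}zU_j .$$
Set $b_0=a_{K+1}=0$ and $w_j=a_j-b_{j-1}$ for $1\le j\le K+1$. Then
$$(M+\mu I)\hat v=w_1+\dots+w_{K+1}. \tag{8}$$

We have $U_iU_j^T=0$ for $i\ne j$, and $U_jU_j^T\to I$ in probability. Hence, in probability,
$$\langle w_j,\hat v\rangle\to r^{2j-4}\langle r^2a-b,z\rangle\quad(2\le j\le K),\qquad \langle w_{K+1},\hat v\rangle\to-r^{2K-2}\langle b,z\rangle .$$
By (5) these limits are negative. Choose $\eta>0$ so that they are all less than $-3\eta$. Let $\Omega$ be the event that all $|U_j|^2\le4d$ and
$$\langle w_j,\hat v\rangle\le-3\eta\qquad(2\le j\le K+1). \tag{9}$$
Its probability tends to one. Choose $L$, independent of $n$, so that on $\Omega$ all $|w_j|$ and $|b_j|$ are at most $L$ and $|\hat v|\le L/2$.

Define $\ell_j(v)=\langle w_j,\hat v-v\rangle$ and
$$c_j(v)=\frac\mu2|v|^2+(K+1)\max\{0,\ |v|^2-L^2,\ \ell_1(v),\dots,\ell_j(v)\}. \tag{10}$$
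The true cost is $c=c_{K+1}$. Each $c_j$ is finite and strongly convex, so every subproblem has exactly one stationary point. Since $w_j$ is supported on groups $j-1$ and $j$, the cost $c_j$ depends only on $U_1,\dots,U_j$ for $j\le K$.

On $\Omega$, if $|v|>2L$, then $|v|^2-L^2>L(L/2+|v|)\ge\ell_i(v)$ for all $i$. Thus all the $c_j$ coincide outside the ball of radius $2L$.

**Lemma 6:** The stationary point $v_*$ of $(c,F)$ satisfies $|v_*-\hat v|\to0$ in probability.

**Proof:** On $\Omega$ the maximum in (10) is zero at $\hat v$ and is attained by every $\ell_j$. By (8),
$$-M\hat v=\mu\hat v-\sum_j w_j\in\partial c(\hat v).$$
The map $\partial c+F$ is strongly monotone with modulus $\mu$, so $|v_*-\hat v|\le|F(\hat v)-M\hat v|/\mu$. The columns of $\hat v$ are centered Gaussian vectors with variances $O(1/\nu)$, and $K\nu$ of them are nonzero. Hence the largest tends to zero in probability. Since $f(u)-Mu=o(|u|)$ and $|\hat v|\le L/2$ on $\Omega$, the lemma follows. ⊠

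Given a method, its *trial run* is the run in which the subproblems of round $j$ are answered with $c_j$ in place of $c$. In the trial run the maps submitted in round $j$ depend only on the seed and $U_1,\dots,U_{j-1}$. Their answers depend only on these and $U_j$.

**Lemma 7:** With probability tending to one, uniformly over methods, the first $k$ rounds of the trial run and of the true run are identical.

**Proof:** It suffices to show that $c=c_j$ in a neighborhood of each point $q$ returned in round $j\le k$ of the trial run. Then $q$ is also the stationary point for $c$, with the same value and multipliers, and the runs agree by induction.

We work on $\Omega$. If $|q|>2L$ the assertion has already been shown, so let $|q|\le2L$. By the formula for the subdifferential of a maximum,
$$q=R_s(\lambda_1w_1+\dots+\lambda_jw_j)$$
for some $s\in[\mu,\mu+2(K+1)]$ and $\lambda_i\in[0,K+1]$. Condition on the seed and on $U_1,\dots,U_{j-1}$. Apply Lemma 5 with $U=U_j$, $B=3L$, $\Lambda=2(K+1)$, and the fixed points $w_1,\dots,w_{j-1},-b_{j-1}$. Outside an event of probability $O(1/\nu)$ we obtain $\langle b_j,q\rangle\le\eta$.

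For $j<i\le K$ the matrix $U_i$ is independent of $q$. Given $q$ with $|q|\le2L$, the numbers $\langle a_i,q\rangle$ and $\langle b_i,q\rangle$ have mean zero and variance $O(1/\nu)$. Outside another event of probability $O(1/\nu)$ they are all at most $\eta$ in absolute value.

Now (9) gives, for $j<i\le K+1$,
$$\ell_i(q)=\langle w_i,\hat v\rangle-\langle a_i,q\rangle+\langle b_{i-1},q\rangle\le-\eta . \tag{11}$$
The maximum in (10) is nonnegative, so $c=c_j$ near $q$. There are at most $kP$ answers, and the exceptional probabilities add up to $O(1/\nu)$. ⊠

## 6. The Optimal Rate

**Theorem:** Let $f:R^d\to R^d$ be $C^1$ with p.d. derivatives, let $\mathcal C$ be a class, and put $\rho=\rho(f'(\bar v),\mathcal C)$.

(a) For every $\rho'>\rho$ there are $A\in\mathcal C$ and $\varepsilon_0>0$ such that
$$|G_A^k(v_0)-v_*|_M\le(\rho')^k\,|v_0-v_*|_M$$
for all $k$, all $n$, and all costs with $|v_0-v_*|_M\le\varepsilon_0$. For affine $f$ one may take $\varepsilon_0=\infty$.

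(b) For all $k,P\ge1$, $\varepsilon>0$, and $0<\gamma<1$ there is an $n_0$ with the following property. For $n\ge n_0$ and every method using $k$ rounds of at most $P$ subproblems of class $\mathcal C$, there is a finite strongly convex cost with $|v_0-v_*|_M\le\varepsilon$ and
$$\Pr\big\{|v_k-v_*|_M\ge\gamma\rho^k\varepsilon\big\}\ge\gamma .$$
The cost does not depend on the method's seed.

Consequently (2) holds.

**Proof:** Part (a) follows from Lemmas 2 and 3.

For (b) we may assume $\rho>0$. Choose $r<\rho$ with $r^k>\gamma\rho^k$, and then $K>k$ with
$$\frac{r^{2k}-r^{2K}}{1-r^{2K}}>\gamma^2\rho^{2k}.$$
Take $a,b,\mu,z$ from Lemma 4. Multiplying $a$ and $b$ by a common positive number, we can arrange that
$$|z|_M^2\sum_{j=1}^Kr^{2j-2}<\varepsilon^2,\qquad |z|_M^2\sum_{j=k+1}^Kr^{2j-2}>\gamma^2\rho^{2k}\varepsilon^2 . \tag{12}$$
Use the cost of Section 5, and let $x=\sum_{j>k}r^{j-1}zU_j$ be the part of $\hat v$ in groups $k+1,\dots,K$. The left sides of (12) are the limits in probability of $|\hat v|_M^2$ and $|x|_M^2$.

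The output $v_k$ of the trial run is independent of $x$. Its part in groups $k+1,\dots,K$ is a multiple of some $u$ with $|u|_M=1$, also independent of $x$. Therefore
$$|v_k-\hat v|_M^2\ \ge\ |x|_M^2-\langle x,Hu\rangle^2,$$
and the last term has expectation $O(1/\nu)$.

Combine this with Lemmas 6 and 7. With probability tending to one, uniformly over methods, the true run satisfies both $|v_*|_M\le\varepsilon$ and $|v_k-v_*|_M\ge\gamma\rho^k\varepsilon$. Once this probability exceeds $\gamma$, there is a value of $(U_1,\dots,U_K)$ for which the probability over the seed is at least $\gamma$. This value gives the required cost. ⊠

The lower bound also holds in Eaves's polyhedral setting. There a subproblem may have several solutions or none, so we make a convention about the answers.

**Corollary:** Suppose the submitted maps have nonempty values everywhere. Suppose also that the solver reports one stationary point and one multiplier, chosen by a rule that may depend on the round. Then (b) holds with a polyhedral cost and a suitable such rule. The problem is then $(X,e,F)$, where $X\subset R^{1+dn}$ is the epigraph of the cost and $e=1$.

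**Proof:** In both places in (10) replace $|v|^2$ by $\psi(v)$, where $\psi$ is obtained by interpolating the square of each coordinate linearly on a grid. Take the grid so fine that $|v|^2\le\psi(v)\le|v|^2+1/n$ and every subgradient of $\psi$ at $v$ is within $1/n$ of $2v$. Restrict all $c_j$ to the cube whose coordinates lie in $[-3L,3L]$. The costs are now polyhedral. Every subproblem is solvable, since $\partial c_j+g$ is maximal monotone with bounded domain.

Answer the trial run by any fixed measurable selection. In round $j$ of the true run, let the solver report the selection for $c_j$ whenever it is a valid answer for $c$, and the selection for $c$ otherwise.

On $\Omega$ the costs still coincide outside the ball of radius $2L$. An answer $q$ in that ball is interior to the cube, and by (7) it is within $O(1/n)$ of a point $R_s(\sum\lambda_iw_i)$. So (11) holds with an added term $O(1/n)$, and Lemma 7 remains true.

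Finally, for large $n$ and on $\Omega$, the set $\partial c(\hat v)$ contains a point within $O(1/n)$ of $-M\hat v$. On the cube $F$ is strongly monotone with a modulus independent of $n$. So Lemma 6 remains true, and the proof of (b) applies. ⊠

## 7. Values of the Rate

We have
$$\delta(M,A)=\max_{x,y\ne0}\frac{x^T(A-M)y}{|x|_M\,|y|_A},$$
so $\delta$ is unchanged when the same congruence is applied to $M$ and $A$. Taking $x=y$ gives $|y|_A\le(1+\delta)|y|_M$. Hence $\delta(M,A)\to0$ forces $A\to M$, and $\rho(M,\mathcal C)=0$ exactly when $M$ is in the closure of $\mathcal C$.

**Lemma 8:** Let the class $\mathcal C$ consist of symmetric matrices, and let $\sigma=\inf_{D\in\mathcal C}\|I-D^{-1/2}MD^{-1/2}\|$. Then $\sigma<1$ and
$$\rho(M,\mathcal C)=\frac{\sigma}{1+\sqrt{1-\sigma^2}} .$$

**Proof:** Let $D\in\mathcal C$ and $0<t\le1$. We claim that
$$\rho(M,tD)^2\le\frac{1-t}{1+t}\quad\Longleftrightarrow\quad\|I-D^{-1/2}MD^{-1/2}\|^2\le1-t^2 .$$
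By congruence assume $D=I$. By Lemma 1 the left side says $\beta^2\le2(1+t)/t$, that is,
$$(M^T+tI)(M+tI)\preceq2(1+t)H .$$
This reduces to $M^TM+t^2I\preceq2H$, which is the right side.

Let $t_*$ be the supremum of those $t$ for which some $D$ satisfies these conditions. Since $t\,\mathcal C=\mathcal C$ and $\rho(M,\mathcal C)<1$, we get $t_*>0$, $\rho(M,\mathcal C)^2=(1-t_*)/(1+t_*)$, and $\sigma^2=1-t_*^2$. ⊠

For the diagonal class this says how far the PIES algorithm can be improved without changing the type of its subproblems. The usual contraction bound uses the diagonal of $M$ for $D$. Optimizing $D$ lowers the bound to $\sigma$, and the correction of Section 2 divides it by $1+\sqrt{1-\sigma^2}$. No further gain is possible uniformly in $n$. If $M$ is symmetric and $\chi$ is the infimum of its condition numbers under diagonal scaling, then $\sigma=(\chi-1)/(\chi+1)$, and the optimal rate is the Chebyshev rate $(\sqrt\chi-1)/(\sqrt\chi+1)$.

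**Lemma 9:** If $M$ has angle $\theta$ and $0\le\varphi\le\theta$, then
$$\rho(M,\mathcal C_\varphi)=T(\theta,\varphi):=\frac{\sin\frac{\theta-\varphi}2}{\cos\frac{\theta+\varphi}2}=\frac{\tan\frac\theta2-\tan\frac\varphi2}{1-\tan\frac\theta2\tan\frac\varphi2}.$$

**Proof:** The last expression increases with $\theta$ and decreases with $\varphi$. The value of $\delta$ corresponding to $\rho=T(\theta,\varphi)$ is $2\sin\frac{\theta-\varphi}2\big/\sqrt{\cos\theta\cos\varphi}$.

Choose a complex vector $x$ with $x^*Mx=e^{i\theta}$. For $A\in\mathcal C_\varphi$ write $x^*Ax=te^{i\alpha}$ with $t>0$ and $|\alpha|\le\varphi$. A real matrix has the same spectral norm over the complex numbers, so
$$\delta(M,A)\ge\frac{|te^{i\alpha}-e^{i\theta}|}{\sqrt{t\cos\theta\cos\alpha}}\ge\frac{2\sin\frac{\theta-\alpha}2}{\sqrt{\cos\theta\cos\alpha}} .$$
Hence $\rho(M,A)\ge T(\theta,\alpha)\ge T(\theta,\varphi)$.

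Conversely, reduce $H$ to $I$ by a congruence and put the skew part of $M$ in normal form. After rescaling the blocks, $M$ is a direct sum of ones and of plane rotations through angles $\theta_j\in[0,\theta]$. Let $A$ be the same sum with angles $\min(\theta_j,\varphi)$. Then $A\in\mathcal C_\varphi$, and computing block by block gives $\rho(M,A)=T(\theta,\varphi)$. ⊠

Thus Eaves's subproblems cannot be made even slightly less asymmetric than $f'$ without losing superlinear convergence uniform in $n$ and $c$.

Finally, the number of regions cannot in general be held fixed as $k$ grows. Let $f$ be affine, let $m=dn$, and fix any $A\in\mathcal C$. With $x=v_*-v$, inequality (3) gives
$$|x|_M\le|y|_M\le\beta^2|x|_M,\qquad \langle x,Hy\rangle\ge(2/\beta)\,|x|_M|y|_M .$$
Start with the ball of radius $2\varepsilon$ about $v_0$, in the norm $|\cdot|_M$. Repeatedly compute $y$ at the center of gravity $v$ of the remaining set, and keep the half-space $\langle\,\cdot-v,Hy\rangle\ge0$. If $y=0$, then $v=v_*$. Otherwise Grünbaum's inequality says that such a cut leaves less than $0.64$ of the volume.

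For large $k$, one of the first $k$ cuts must therefore remove a point within $h=3\varepsilon(0.64)^{k/m}$ of $v_*$. At that step $\langle x,Hy\rangle\le h|y|_M$, so $|x|_M\le\beta h/2$. The center with the smallest $|y|_M$ is then within $\beta^3h/2$ of $v_*$. So the asymptotic rate $(0.64)^{1/m}$ is available in dimension $m$, however close $\rho(M,\mathcal C)$ is to one. We do not determine the best rate for fixed $n$, nor the best global rate for nonlinear $f$.
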